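# A dimension-free probabilistic lower bound on the constrained joint spectral radius from sample-based multiple Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an unknown constrained switching linear system in dimension $n$, the value of the sampled multiple quadratic Lyapunov program, divided by $\sqrt n$, is a lower bound on the constrained joint spectral radius. We show that the randomness of the samples allows a dimension-free factor. We consider $N\ge2$ noiseless observations whose initial states are uniform on the sphere and independent of the switching, and the program without conditioning constraint. At confidence level $\beta$, we replace $\sqrt n$ by an explicit smaller factor that never exceeds $\sqrt{2\ln(\sqrt2N/(1-\beta))}$. The observed nodes can reduce it further. On every fixed graph of node transitions, the factor is worst-case optimal up to $1+o(1)$ as $N\to\infty$, provided that $n\le N^c$ for a fixed $c<1$. The proof rests on an $L^p$ version of John's theorem, whose sharp constant we determine for every $n\ge2$ and $p\ge1$.

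## I. INTRODUCTION

Hybrid systems combine continuous states with discrete logic, and a model of them is often unavailable. Their stability must then be assessed from observed transitions.

We study discrete-time *switching linear systems*
$$x_{t+1}=A_{\sigma(t)}x_t,\qquad x_t\in\mathbb R^n,\quad \sigma(t)\in\{1,\dots,m\}.$$
When the switching sequence must be accepted by an automaton, one speaks of a *constrained switching linear system* (CSLS). It is asymptotically stable exactly when its *constrained joint spectral radius* (CJSR) $\rho$ is smaller than one [1].

Building on the unconstrained case [2], Banse, Wang and Jungers [3] observe $N$ random transitions, with visible nodes and hidden modes. They fit one quadratic form per node so as to minimize the growth rate on the data. From the optimal rate $\gamma^*(\omega_N)$ they derive a probabilistic upper bound on $\rho$, and the deterministic lower bound $\gamma^*(\omega_N)/\sqrt n$.

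Related and later work concentrates on the upper bound (see [4]–[8]). To our knowledge, the lower bounds drawn from this program are all inherited from the white-box theory. The factor $\sqrt n$ comes from John's theorem [9]–[11]. It can be replaced by the square root of the growth rate of paths in the automaton [12], which is $\sqrt m$ for arbitrary switching. Sums of squares of a fixed degree give factors that still grow as a power of $n$ or $m$ [11]–[13]. None of these bounds uses the randomness of the samples.

In this work we ask what is gained if the lower bound, like the upper bound, only has to hold with confidence $\beta$. For uniformly sampled states, the factor drops to at most about $\sqrt{2\ln N}$, whatever the dimension and the number of modes (Theorem III.5). The constant $2$ cannot be improved (Theorem III.6). We also give an example in which the new bound detects instability and no deterministic bound can (Proposition III.7).

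The main tool is an $L^p$ version of John's theorem (Theorem III.2). Its case $p=1$ is the first-order condition for maximizing an expected logarithm, familiar from portfolio theory [14]. It differs from the $L_p$ John ellipsoids of [15], and from Naor's average John theorem [16], which concerns nonlinear embeddings. Its proof shows that equal variances are extremal for a self-normalized Gaussian vector. Bakirov and Székely [17] proved a property of this kind for the tail of Student's statistic.

**Outline.** Section II recalls the model and the white-box bounds. Section III presents the $L^p$ theorem, the lower bound and its optimality. Section IV gives numerical values. Three technical proofs are in the Appendix.

## II. PROBLEM SETTING

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $\mathbb S$ is its unit sphere, and $e_1,\dots,e_n$ is the canonical basis. We write $\|x\|_P=\sqrt{x^TPx}$.

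### A. Constrained joint spectral radius

**Definition II.1.** An *automaton* $\mathbf G(V,E)$ is a finite strongly connected directed graph whose edges $(u,v,\sigma)$ carry labels $\sigma\in\{1,\dots,m\}$. A word is *accepted* if it can be read along a path. The CSLS $S(\mathbf G,\mathbf\Sigma)$ consists of $\mathbf G$ and a list $\mathbf\Sigma=(A_1,\dots,A_m)$ of real $n\times n$ matrices, not necessarily distinct.

**Definition II.2** ([1]). The CJSR of $S(\mathbf G,\mathbf\Sigma)$ is
$$\rho=\lim_{t\to\infty}\max\|A_{\sigma(t-1)}\cdots A_{\sigma(0)}\|^{1/t},$$
where the maximum is over accepted words of length $t$.

We use a standard construction (see [11]). For $r>\rho$ and $u\in V$, let $|x|_u$ be the supremum of $r^{-t}\|A_{\sigma(t-1)}\cdots A_{\sigma(0)}x\|$ over all paths starting at $u$, including the empty one. This is a norm. For some finite $K_r$, all $x$ and all $(u,v,\sigma)\in E$,
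$$\|x\|\le|x|_u\le K_r\|x\|,\qquad |A_\sigma x|_v\le r|x|_u.\tag{1}$$

### B. Multiple quadratic Lyapunov functions

Let $\Delta=\mathbb S\times E$. For $\omega\subseteq\Delta$, let $\gamma^*(\omega)$ be the infimum of the $\gamma\ge0$ for which there are matrices $P_u\succ0$, $u\in V$, with
$$\|A_\sigma x\|_{P_v}\le\gamma\|x\|_{P_u}\qquad\forall\,(x,(u,v,\sigma))\in\omega.\tag{2}$$

**Proposition II.1** ([11, Theorem 3.1], [12, Theorem 2]). *If $\lambda$ is the spectral radius of the adjacency matrix of $\mathbf G$, then*
$$\rho\le\gamma^*(\Delta)\le\sqrt{\min\{n,\lambda\}}\;\rho .$$

Since $\gamma^*(\omega)\le\gamma^*(\Delta)$, this gives the deterministic lower bounds recalled above.

## III. MAIN RESULTS

### A. Data-driven formulation

The system is fixed and unknown. The sample is
$$\omega_N=\{(x_i,(u_i,v_i,\sigma_i)),\ i=1,\dots,N\}.$$
One observes $(x_i,u_i)$ and $(y_i,v_i)$, where $y_i=A_{\sigma_i}x_i$. We always assume that the $x_i$ are independent, uniform on $\mathbb S$, and independent of the sequence of edges. If the edges are moreover independent and uniform on $E$, as in [3], we speak of *uniform sampling*.

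**Remark III.1.** The sampled program of [3] also requires $I\preceq P_u\preceq CI$. This constraint must be dropped to obtain a lower bound valid for all systems. Indeed, the single mode $e_1e_2^T$ has $\rho=0$, while its constrained value is at least $|e_2^Tx_1|/\sqrt C$. Remark III.2 treats finite $C$.

### B. John's theorem in $L^p$

Let $x$ be uniform on $\mathbb S$, and write $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$. For $1\le p<\infty$, define
$$\kappa_p=n\,\big\|(e_1^Tx)^2\big\|_{L^p}.$$
Then $\kappa_1=1$, and $\kappa_p\to n$ as $p\to\infty$. For fixed $p$, $\kappa_p$ is bounded independently of $n$. Indeed, for a standard Gaussian vector $g$, Jensen's inequality gives
$$\mathbb E|e_1^Tg|^{2p}=\mathbb E\|g\|^{2p}\,\mathbb E|e_1^Tx|^{2p}\ge\kappa_p^p.$$

We first bound the $L^p$ norm of a ratio of quadratic forms by a linear function of its numerator.

**Proposition III.1.** *Let $1\le p<\infty$. There is a continuous map $P\mapsto X(P)$, from positive definite to symmetric matrices, such that for all $P\succ0$ and $Q\succeq0$,*
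$$\left\|\frac{x^TQx}{x^TPx}\right\|_{L^p}\le\operatorname{tr}(X(P)Q)\qquad\text{and}\qquad\operatorname{tr}(X(P)P)\le\kappa_p.$$

The proof is in Appendix A.

**Theorem III.2.** *Let $1\le p<\infty$. Every nonempty compact convex set $\mathcal F$ of positive definite $n\times n$ matrices contains a matrix $P$ such that*
$$\left\|\frac{x^TQx}{x^TPx}\right\|_{L^p}\le\kappa_p\qquad\forall\,Q\in\mathcal F.$$

*Proof.* Let $\Pi$ be the nearest-point projection onto $\mathcal F$ for the Frobenius norm. By Brouwer's theorem, the map $P\mapsto\Pi(P+X(P))$ has a fixed point $P\in\mathcal F$. The characterization of the projection gives $\operatorname{tr}(X(P)(Q-P))\le0$ for all $Q\in\mathcal F$. Now apply both inequalities of Proposition III.1. ∎

Letting $p\to\infty$ yields a $P\in\mathcal F$ with $Q\preceq nP$ for all $Q\in\mathcal F$, which is John's theorem for quadratic forms.

We deduce a converse Lyapunov theorem. Define $\gamma_p\ge0$ by
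$$\gamma_p^2=\inf_{\{P_u\succ0\}}\ \max_{(u,v,\sigma)\in E}\left\|\frac{\|A_\sigma x\|_{P_v}^2}{\|x\|_{P_u}^2}\right\|_{L^p}.$$

**Theorem III.3.** *For every CSLS and every $1\le p<\infty$,*
$$\gamma_p\le\sqrt{\kappa_p}\,\rho .$$
*In every dimension, equality holds for all $p$ for a system with one node and $\rho=1$.*

*Proof.* Fix $r>\rho$ and $\eta\in(0,1)$. With the norms of (1), let
$$\mathcal F_u=\{P=P^T:\ \eta\|x\|^2\le x^TPx\le|x|_u^2\ \ \forall x\in\mathbb R^n\}.$$
This set is compact and convex, and it contains $I$. Let $P_u\in\mathcal F_u$ be given by Theorem III.2. For an edge $(u,v,\sigma)$, put
$$Q=\eta I+(1-\eta)r^{-2}A_\sigma^TP_vA_\sigma .$$
Since $\|A_\sigma x\|_{P_v}\le|A_\sigma x|_v\le r|x|_u$ and $\|x\|\le|x|_u$, we have $Q\in\mathcal F_u$. Therefore
$$\left\|\frac{\|A_\sigma x\|_{P_v}^2}{\|x\|_{P_u}^2}\right\|_{L^p}\le\frac{\kappa_p\,r^2}{1-\eta}.\tag{3}$$
Letting $\eta\downarrow0$ and $r\downarrow\rho$ proves the inequality.

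For equality we use a variant of the example of [10]. Take one node and all modes $e_js^T$, with $1\le j\le n$ and $s\in\{\pm1\}^n$. They do not increase the $\ell_1$ norm and have spectral radius one, so $\rho=1$.

Scale a given $P\succ0$ so that its largest diagonal entry is $P_{jj}=1$. Averaging over the modes $e_js^T$ shows that the $p$-th power of the maximum defining $\gamma_p^2$ is at least
$$F(P)=\mathbb E_{s,x}\frac{|s^Tx|^{2p}}{(x^TPx)^p},$$
where $s$ is uniform. The function $F$ is convex and invariant under conjugation by signed permutation matrices. The average of these conjugates of $P$ is $(\operatorname{tr}P/n)I\preceq I$. Hence $F(P)\ge F(I)=\kappa_p^p$. ∎

The constant of Theorem III.2 is therefore sharp too, since a smaller one would carry over to Theorem III.3.

### C. Probabilistic lower bound on the CJSR

For $\varepsilon\in(0,1/2]$, define the decreasing function
$$\tau(\varepsilon)=\sqrt{n\left(1-(\varepsilon/\sqrt2)^{2/(n-1)}\right)}\ <\sqrt n.\tag{4}$$

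**Proposition III.4.** *For every $\varepsilon\in(0,1/2]$, we have $\tau(\varepsilon)^2\le2\ln(\sqrt2/\varepsilon)$, and there is $p\ge1$ such that $\kappa_p^p\le\varepsilon\,\tau(\varepsilon)^{2p}$.*

The proof is in Appendix B. The observed nodes enter through the following graph.

**Definition III.1.** The *sample graph* has node set $V$ and one edge from $u_i$ to $v_i$ for each $i$. We denote its adjacency matrix by $M$, so that $M_{uv}$ counts the observed transitions from $u$ to $v$.

We use the product formula for the zeta function of a graph [18, Section 6.4]. If $\lambda(M)$ is the spectral radius of $M$, $z\ge0$ and $z\lambda(M)<1$, then
$$\det(I-zM)=\prod_c\left(1-z^{|c|}\right).\tag{5}$$
Here $c$ ranges over the closed walks that do not repeat a shorter one, up to cyclic shift, and $|c|$ is the length of $c$.

**Theorem III.5.** *Consider any CSLS, a sample $\omega_N$ as in Section III-A, and $\beta\in(0,1)$. Let $\varepsilon$ be the largest number in $(0,1/2]$ such that*
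$$\det(I-zM)\ge\beta\qquad\forall z\in[0,\varepsilon].$$
*Then, with probability at least $\beta$,*
$$\rho\ \ge\ \frac{\gamma^*(\omega_N)}{\tau(\varepsilon)}.$$

*Proof.* Condition on the edges, which fixes $M$, $\varepsilon$ and $\tau=\tau(\varepsilon)$. If $\lambda(M)>0$, the determinant vanishes at $1/\lambda(M)$ by the Perron–Frobenius theorem. Thus $\varepsilon\lambda(M)<1$ in all cases.

Take $p$ from Proposition III.4 and let $r>\rho$. Theorem III.3 provides matrices $P_u$, not depending on the $x_i$, such that the independent variables
$$Z_i=\frac{\|y_i\|^2_{P_{v_i}}}{\tau^2r^2\|x_i\|^2_{P_{u_i}}}$$
satisfy $\mathbb EZ_i^p\le\kappa_p^p/\tau^{2p}\le\varepsilon$.

For a simple cycle $c$ of the sample graph, let $\mathcal E_c$ be the event $\prod_{i\in c}Z_i\le1$. Markov's inequality gives $\mathbb P[\mathcal E_c]\ge1-\varepsilon^{|c|}$. Harris's inequality [19] states that decreasing events of independent real variables are positively correlated. Simple cycles are among the walks in (5), so
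$$\mathbb P\Big[\bigcap_{c\text{ simple}}\mathcal E_c\Big]\ge\prod_{c\text{ simple}}\big(1-\varepsilon^{|c|}\big)\ge\det(I-\varepsilon M)\ge\beta .$$

On this intersection we rescale the forms, using the usual potentials of shortest-path problems. Give each walk the product of its $Z_i$ as weight, and the empty walk weight one. Deleting a simple cycle does not decrease the weight. Hence the walks starting at $u$ have a maximal weight $\alpha_u\in[1,\infty)$, and $\alpha_{u_i}\ge Z_i\alpha_{v_i}$ for all $i$. This says that the matrices $\alpha_uP_u$ satisfy (2) on $\omega_N$ with $\gamma=\tau r$.

We have shown that $\mathbb P[\gamma^*(\omega_N)\le\tau r]\ge\beta$. Let $r\downarrow\rho$ and average over the edges. ∎

The bound requires no knowledge of the automaton, the number of modes or the law of the edges. It has a simple consequence. Call $\mathbf G$ a *ring* if its nodes can be numbered so that every edge goes from some $u$ to $u+1$ modulo $|V|$.

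**Corollary III.1.** *In the setting of Theorem III.5, let $N\ge2$. With probability at least $\beta$,*
$$\rho\ \ge\ \frac{\gamma^*(\omega_N)}{\tau\big((1-\beta)/N\big)}\ \ge\ \frac{\gamma^*(\omega_N)}{\sqrt{2\ln\big(\sqrt2N/(1-\beta)\big)}} .$$
*If $\mathbf G$ is a ring and $N\ge2|V|$, then $N$ can be replaced by $N/|V|$ in both denominators.*

*Proof.* Merging all nodes into one only adds factors to (5). Hence $\det(I-zM)\ge1-Nz$ for $0\le z<1/N$, and $\varepsilon\ge(1-\beta)/N$. On a ring,
$$\det(I-zM)=1-z^{|V|}\prod_uM_{u,u+1}\ge1-(zN/|V|)^{|V|},$$
so $\varepsilon\ge(1-\beta)|V|/N$. Theorem III.5 and Proposition III.4 give the result. ∎

**Remark III.2.** Let $r>\rho$ and $C>K_r^2$, and take $\eta=K_r^2/C$ in (3). The matrices $P_u/\eta$ then lie between $I$ and $CI$. By Markov's inequality and a union bound over the $N\ge2$ samples, the constrained program of [3] has value at most
$$\frac{r\,\tau\big((1-\beta)/N\big)}{\sqrt{1-K_r^2/C}}$$
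with probability at least $\beta$.

### D. Optimality of the bound

We now show that the sampled value can exceed the CJSR by almost the factor above.

**Theorem III.6.** *For every $\eta\in(0,1/2)$ there is $D_0\ge2$ with the following property. Let $H$ be a strongly connected directed graph on $V$ with $|H|\ge1$ arcs, possibly with loops but without parallel arcs. Put $D=N/|H|$, and suppose that*
$$D\ge D_0,\qquad n\le D^{1-\eta},\qquad\ln|V|\le D^{\eta/2}.$$
*Then there is a CSLS in dimension $n$ with $\rho=1$, whose automaton carries every label on every arc of $H$, such that under uniform sampling*
$$\mathbb P\big[\gamma^*(\omega_N)\ge(1-2\eta)\,\tau(1/D)\big]\ge1-\eta .$$

The proof is in Appendix C.

**Remark III.3.** As a function of $L=2\ln(\sqrt2/\varepsilon)$, the quantity $\tau^2=n(1-e^{-L/(n-1)})$ is concave and vanishes at zero. Multiplying $L$ by $1+o(1)$ thus multiplies $\tau$ by $1+o(1)$, uniformly in $n$. Now fix $\beta$ and $c<1$, and let $D\to\infty$ with $n\le D^c$. By Theorem III.6, the first denominator in Corollary III.1 is optimal up to $1+o(1)$ on every fixed graph $H$. Its ring version is optimal in the same sense when $\ln|V|\le D^{o(1)}$.

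A deterministic lower bound must hold for every system that could have produced the observations. The next example shows that no such bound, based on Lyapunov functions or not, can replace Theorem III.5. This remains true if $m$ is known.

**Proposition III.7.** *Let $n$ be even, $N=m=n^4$, and let $J$ be orthogonal and skew-symmetric. Consider the one-node system with $A_\sigma=n^{1/4}J$ for $\sigma\le n^3$ and $A_\sigma=0$ otherwise, so that $\rho=n^{1/4}$. Under uniform sampling, with probability at least $1-11/n$:*

1. *$\gamma^*(\omega_N)\ge\rho/\sqrt2$;*
2. *the observations are consistent with a one-node system with $m$ modes whose CJSR is at most $\rho\sqrt{18\ln(n)/n}$.*

*Proof.* Let $W=\frac nN\sum_{i:\sigma_i\le n^3}x_ix_i^T$. Then $\mathbb EW=I/n$ and $\mathbb E\|W-I/n\|_F^2\le n/N=n^{-3}$. Except with probability $9/n$, the eigenvalues of $W$ therefore lie in $[\frac2{3n},\frac4{3n}]$. Summing the squares of the corresponding constraints (2) gives
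$$\rho^2\operatorname{tr}(PJWJ^T)\le\gamma^2\operatorname{tr}(PW),$$
hence $\gamma^2\ge\rho^2/2$.

The matrices $B_i=y_ix_i^T$ satisfy $B_ix_i=y_i$, and their joint spectral radius is at most $\max_{i,j}|x_i^Ty_j|$. We have $x_i^Ty_i=0$. For $i\ne j$, the bound on spherical caps in [20, Lemma 2.2] gives $\mathbb P[|x_i^Ty_j|>\theta\rho]\le2e^{-n\theta^2/2}$. With $\theta^2=18\ln(n)/n$, these probabilities sum to at most $2/n$. ∎

For large $n$, these observations are consistent with a stable system. Yet at any fixed confidence level, the lower bound of Corollary III.1 tends to infinity. There is no contradiction, because the stable system was chosen after the samples.

## IV. NUMERICAL ILLUSTRATION

We evaluate (4) for $N=50\,000$ and $\beta=0.95$, two values used in [3]. Corollary III.1 allows $\varepsilon=10^{-6}$ for every automaton.

| $n$ | 2 | 10 | 30 | 100 | 300 | $\to\infty$ |
|---|---|---|---|---|---|---|
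| $\sqrt n$ | 1.41 | 3.16 | 5.48 | 10.00 | 17.32 | $\infty$ |
| $\tau(10^{-6})$ | 1.41 | 3.09 | 4.32 | 4.99 | 5.21 | 5.32 |

There is no visible gain for the planar example of [3], where the samples fill the circle. The gain appears once $n$ is comparable to $2\ln N$.

## V. CONCLUSION

We showed that, for uniformly sampled states and at a fixed confidence level, the sampled multiple Lyapunov program overestimates the CJSR by a factor of at most about $\sqrt{2\ln N}$ in any dimension. This gives an instability test that uses the same observations as [3]. It follows from a converse Lyapunov theorem in $L^p$ with a sharp constant.

Our optimality result concerns the worst case of the ratio $\gamma^*(\omega_N)/\rho$, so other statistics of the data may give better bounds. We leave open the analogous question for sums of squares of higher degree, and the case of noisy observations.

## APPENDIX

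### A. Proof of Proposition III.1

*Step 1: an integral formula.* We use the classical Laplace representation of ratios of Gaussian quadratic forms (see e.g. [21]). By homogeneity, $x$ may be replaced by a standard Gaussian vector $g$. For $a\in\mathbb R^n$,
$$(g^TPg)^{-p}=\frac1{2^p\Gamma(p)}\int_0^\infty t^{p-1}e^{-tg^TPg/2}\,dt,$$
$$\mathbb E\big[|a^Tg|^{2p}e^{-tg^TPg/2}\big]=\mathbb E|e_1^Tg|^{2p}\,\frac{\big(a^T(I+tP)^{-1}a\big)^p}{\sqrt{\det(I+tP)}}.$$
Define a measure on $(0,\infty)$ by
$$d\nu=\frac{\mathbb E|e_1^Tg|^{2p}}{2^p\Gamma(p)}\,\frac{dt}{t\sqrt{\det(I+tP)}}.$$
Tonelli's theorem gives
$$\left\|\frac{(a^Tx)^2}{x^TPx}\right\|_{L^p}^p=\int\big(t\,a^T(I+tP)^{-1}a\big)^p\,d\nu.\tag{6}$$

Using powers of positive definite matrices, set
$$X(P)=\left(\int\big(t(I+tP)^{-1}\big)^p\,d\nu\right)^{1/p}.$$
Locally uniformly in $P\succ0$, the integrand with respect to $dt$ is $O(\min\{t^{p-1},t^{-1-n/2}\})$. Hence $X$ is continuous. The same estimate justifies the differentiations below.

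*Step 2: the first inequality.* Work in an orthonormal eigenbasis of $P$, with eigenvalues $\lambda_1,\dots,\lambda_n$. Let
$$k_i(t)=\frac{t\lambda_i}{1+t\lambda_i},\qquad w_i=\Big(\int k_i^p\,d\nu\Big)^{1/p}.$$
Then $X(P)=\operatorname{diag}(w_i/\lambda_i)$ and $t\,a^T(I+tP)^{-1}a=\sum_ia_i^2k_i/\lambda_i$. Minkowski's inequality in (6) gives
$$\left\|\frac{(a^Tx)^2}{x^TPx}\right\|_{L^p}\le\sum_i\frac{a_i^2w_i}{\lambda_i}=a^TX(P)a.$$
Every $Q\succeq0$ is a sum of matrices $aa^T$, so the first inequality follows from the triangle inequality.

*Step 3: derivatives of the trace.* Let $\Phi(\lambda_1,\dots,\lambda_n)=\sum_iw_i=\operatorname{tr}(X(P)P)$. By (6), $\Phi=\kappa_p$ when all $\lambda_i$ are equal. We must show that this is its maximum.

Put $f_i=k_i/w_i$, so that $\int f_i^p\,d\nu=1$, and write $\partial_j=\lambda_j\,\partial/\partial\lambda_j$. Applying $\partial_j$ to the density of $\nu$ multiplies it by $-k_j/2$. Thus, for $i\ne j$,
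$$\partial_jw_i=-\frac{w_iw_j}{2p}\int f_i^pf_j\,d\nu .$$
Each $w_j$ is unchanged when all eigenvalues are multiplied by the same number. Hence $\partial_jw_j=-\sum_{i\ne j}\partial_iw_j$, and
$$\partial_j\Phi=-\frac{w_j}{2p}\sum_{i\ne j}w_i\int\big(f_i^pf_j-f_j^pf_i\big)\,d\nu.\tag{7}$$

*Step 4: the sign.* We claim that the integral in (7) is nonnegative if $\lambda_j\ge\lambda_i$. It is zero if $\lambda_j=\lambda_i$.

Otherwise, $f_i/f_j$ is a positive multiple of $(1+t\lambda_j)/(1+t\lambda_i)$, so it is strictly increasing. As $f_i^p$ and $f_j^p$ have the same integral, $f_i$ and $f_j$ take a common value $c$ at some $t_0$. Both functions are strictly increasing. So $f_i<f_j<c$ before $t_0$, and $f_i>f_j>c$ after $t_0$. In both cases,
$$f_i^pf_j-f_j^pf_i-\frac{p-1}p\,c\,\big(f_i^p-f_j^p\big)=(p-1)f_i^pf_j^p\int_{f_j}^{f_i}\frac{\zeta-c}{\zeta^{p+1}}\,d\zeta\ \ge0 .$$
Integrating against $\nu$ proves the claim, since $\int(f_i^p-f_j^p)\,d\nu=0$.

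Consequently $\partial_j\Phi\le0$ whenever $\lambda_j$ is a largest eigenvalue. The continuous, piecewise smooth function
$$\theta\mapsto\Phi(\min\{\lambda_1,\theta\},\dots,\min\{\lambda_n,\theta\})$$
is therefore nonincreasing. It equals $\kappa_p$ at $\theta=\min_i\lambda_i$ and $\operatorname{tr}(X(P)P)$ at $\theta=\max_i\lambda_i$. ∎

### B. Proof of Proposition III.4

Let $L=2\ln(\sqrt2/\varepsilon)>2$, so that $\tau^2=n(1-e^{-L/(n-1)})$. The bound $\tau^2\le L$ is clear if $L\ge n$. Otherwise it follows from
$$-\ln(1-L/n)\ge\frac L{n-L/2}\ge\frac L{n-1}.$$

Next, let $b=(n-1)/2$ and $p=b(e^{L/(2b)}-1)\ge L/2>1$. Then
$$\frac p{p+b}=\frac{\tau^2}n,\qquad\Big(\frac b{p+b}\Big)^b=\frac\varepsilon{\sqrt2}.$$
Define $h$ by $\Gamma(\zeta+\frac12)=\sqrt{2\pi}\,(\zeta/e)^\zeta h(\zeta)$ for $\zeta>0$. We have
$$(\ln h)''(\zeta)=\sum_{l\ge0}\left[\frac1{(\zeta+l+\frac12)^2}-\frac1{(\zeta+l)(\zeta+l+1)}\right]<0 .$$
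By Stirling's formula, $\ln h$ tends to zero at infinity. Being concave, it is nondecreasing and nonpositive. Since $(e_1^Tx)^2$ has the $\mathrm{Beta}(\frac12,b)$ law,
$$\frac{\kappa_p^p}{n^p}=\frac{\Gamma(p+\frac12)\Gamma(b+\frac12)}{\sqrt\pi\,\Gamma(p+b+\frac12)}=\frac{\sqrt2\,p^pb^b}{(p+b)^{p+b}}\cdot\frac{h(p)h(b)}{h(p+b)}\le\varepsilon\Big(\frac{\tau^2}n\Big)^p.$$
This is the second assertion. ∎

### C. Proof of Theorem III.6

Below, "for large $D$" refers to a threshold that depends only on $\eta$.

*Step 1: the system.* Let $k=\min\{n,\lceil\ln^2D\rceil\}$, which is at least $2$ for large $D$. Let $R\ge1$ be a gain to be chosen. For each $s\in\{\pm1\}^k\times\{0\}^{n-k}$, take the modes

- $e_js^T$ for $j\le k$, each listed $n$ times;
- $R\,e_js^T$ for $j>k$, each listed once.

We call $j$ the *index* of the mode. No mode increases the norm $\sum_{j\le k}|e_j^Tx|+R^{-1}\sum_{j>k}|e_j^Tx|$. Every word is accepted and $e_1s^T$ has spectral radius one, so $\rho=1$.

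In one sample, the arc, the index, $s$ and $x$ are independent, and $s$ is uniform. Each index $j\le k$ has probability at least $1/(2k)$. Each other index has probability at least $1/(2kn)$.

*Step 2: a likely event.* Let $x'$ be the projection of $x$ on the first $k$ coordinates, and let $\hat x=x'/\|x'\|$. Put
$$T=k\big(1-D^{-2(1-\eta)/(k-1)}\big).$$
The variable $(s^T\hat x)^2/k$ has the $\mathrm{Beta}(\frac12,b)$ law, now with $b=(k-1)/2$. Its density at $\zeta$ is at least $(1-\zeta)^{b-1}/\pi$. Therefore
$$\mathbb P\big[(s^T\hat x)^2\ge T\big]\ge\frac{(1-T/k)^b}{\pi b}\ge\frac{D^{\eta-1}}{2k}.$$

For each node $v$, fix one arc entering $v$. Let $U_{v,j}$ be the set of samples on this arc that have index $j$ and, if $j\le k$, satisfy $(s^T\hat x)^2\ge T$. As $n\le D^{1-\eta}$, each $|U_{v,j}|$ is binomial with mean at least $\mu=D^\eta/(4k^2)$. By Chernoff's bound, $|U_{v,j}|\ge\mu/2$ except with probability $e^{-\mu/8}$.

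Let $j\le k$ and condition on which samples belong to $U_{v,j}$. Their vectors $\hat x_i$ are independent, and their common law is invariant under signed permutations of $\mathbb R^k$. Thus $\mathbb E\,\hat x_i\hat x_i^T=I_k/k$. If $|U_{v,j}|\ge\mu/2$, Hoeffding's inequality shows that the average of $\hat x_i\hat x_i^T$ is entrywise within $\eta/k^2$ of $I_k/k$, except with probability $2k^2e^{-\mu\eta^2/(4k^4)}$.

These properties hold for all $(v,j)$ simultaneously, except with probability at most
$$|V|\,n\,(1+2k^2)\exp\Big(-\frac{\eta^2D^\eta}{16k^6}\Big).$$
Since $\ln|V|\le D^{\eta/2}$, this is at most $\eta/2$ for large $D$. We assume from now on that they hold.

*Step 3: bounding the sampled value.* Let $\gamma$ and $\{P_u\}$ satisfy (2) on $\omega_N$. Consider the numbers $(P_u)_{jj}$ for $j\le k$ and $R(P_u)_{jj}$ for $j>k$, over all nodes. Scale the matrices by a common factor so that the largest of these numbers is one, attained at node $v$ and index $j$. Let $(u,v)$ be the arc fixed for $v$. Bounding eigenvalues by traces gives, for $x\in\mathbb S$,
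$$\|x\|_{P_u}\le\sqrt n,\qquad\|x-x'\|_{P_u}\le\sqrt{n/R}.$$
Let $\theta=\min_i|s_i^Tx_i|$, which is almost surely positive.

If $j>k$, the constraint of any sample in $U_{v,j}$ gives $\theta\sqrt R\le\gamma\sqrt n$.

If $j\le k$, note that the entries of the leading $k\times k$ block of $P_u$ have modulus at most one. The average of $\|\hat x_i\|^2_{P_u}$ over $U_{v,j}$ is thus at most $1+\eta$. For some sample in $U_{v,j}$, we get
$$|s_i^Tx_i|=\|y_i\|_{P_v}\le\gamma\big(\sqrt{1+\eta}\,\|x_i'\|+\sqrt{n/R}\big),$$
where $\|x_i'\|\le|s_i^Tx_i|/\sqrt T$.

In both cases,
$$\frac1\gamma\le\sqrt{\frac{1+\eta}T}+\frac1\theta\sqrt{\frac nR}.$$
The law of $\theta$ does not depend on $R$. We can therefore fix $R$ so that the right-hand side is at most $\sqrt{(1+2\eta)/T}$, except with probability $\eta/2$. Altogether, $\gamma^*(\omega_N)^2\ge(1-2\eta)T$ with probability at least $1-\eta$.

*Step 4: comparison with $\tau$.* Let $L=2\ln(\sqrt2D)$ and $L'=2(1-\eta)\ln D$, so that $L'/L\to1-\eta$. If $k=n$, concavity gives $T\ge(L'/L)\,\tau(1/D)^2$. If $k<n$, then $k\ge\ln^2D$ and
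$$T\ge k\big(1-e^{-L'/k}\big)\ge L'-\frac{L'^2}{2k}\ge L'-2,$$
while $\tau(1/D)^2\le L$. In both cases $T\ge(1-2\eta)\,\tau(1/D)^2$ for large $D$. ∎
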